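# Residual-free boundary conditions in Lagrangian Equilibrium Propagation: polynomial cost up to the second conjugate point & exponential cost beyond it

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian Equilibrium Propagation (LEP) trains a dynamical system by comparing two stationary trajectories of its action. When both endpoints are fixed, its learning rule has no boundary residuals, but each trajectory must be found by an iterative solver. Pourcel, Basu, Ernoult and Gilra identify the number of solver iterations as the bottleneck of this formulation and leave it undetermined.

We determine when this number is polynomial, for oscillator networks with a bounded nonlinear force that is accessed through its values. The answer depends only on the number of unstable directions of the quadratic part of the action. With at most one, polynomially many force evaluations suffice in any dimension. With two or more, every randomized solver needs $2^{\Omega(d)}$ evaluations in the worst case, for $d$ oscillators at inverse-polynomial accuracy. For fixed endpoints, the transition occurs at the second conjugate point. For free or periodic endpoints, the cost is exponential at every nonresonant horizon. The proof also shows that smooth min-max optimization needs exponentially many queries at inverse-polynomial accuracy when the maximizer controls only two variables.

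## 1 Introduction

**Learning from stationary trajectories.** Equilibrium Propagation [2] obtains a loss gradient from the response of a system to a small nudge. Its Lagrangian extension [3, 4, 5] handles time-varying signals by replacing the energy with the action. Pourcel et al. [1] showed that the resulting rule generally contains *boundary residuals*, which involve derivatives of the trajectory with respect to the parameters. They make these terms cheap through a parameter-dependent final condition, the Parametric Final Value Problem (PFVP), which is solved by replaying the input backward. Later work studies when such echoes give exact gradients [6, 7].

**Constant boundary conditions and their price.** An echo is unnecessary if a *constant* boundary condition cancels the residuals. The main example is the Constant Boundary Position Value Problem (CBPVP), which fixes both endpoints. In [1] it is solved by gradient descent on the action, using $K$ sweeps over $N$ time steps. That paper expects $K$ to grow with $N$ and with the state dimension, but gives no bound. This raises our first question:

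> *How far can a better solver, or a different residual-free boundary condition, reduce this cost?*

**Saddle points of the action.** Over long horizons the action is unbounded below, and physical trajectories are saddle points. Finding stationary points of saddle-shaped functions is known to be hard in general [8, 9, 10]. For an action, however, unstable directions appear one at a time as the horizon grows. This leads to our second question:

> *How many unstable directions does it take to make a stationary point hard to find?*

Our contributions are as follows.

- With at most one unstable direction, a stationary trajectory can be found at polynomial cost (Theorem 1).
- With two or more, every solver has exponential worst-case cost (Theorem 2). This holds for every nonresonant linear part and every residual-free linear boundary condition that treats all coordinates alike.
- The CBPVP solver of [1] can therefore be extended past exactly one conjugate point. Free or periodic endpoints do not help (Corollary 1).
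- The lower bound rests on smooth saddle functions with only two unstable directions at infinity, all of whose approximate stationary points are hard to find (Theorem 3).

## 2 Preliminaries and problem formulation

### 2.1 Oscillator networks with a bounded nonlinear force

We consider trajectories $s:[0,T]\to\mathbb R^d$ and Lagrangians

$$L(s,\dot s,t)=\tfrac12|\dot s|^2-\tfrac12 s^\top Ss-V(s,t).\tag{1}$$

The stiffness matrix $S$ is symmetric, with eigenvalues $k_1\ge\dots\ge k_d$ in $[-\bar k,\bar k]$. The potential $V$ is smooth and depends on time through the input. For $M\ge1$, we call it *$M$-admissible* if everywhere

$$|\nabla V|\le M,\qquad \|\nabla^2V\|\le M,\qquad |\partial_t\nabla V|\le M.$$

After rescaling the coordinates, the Hopfield network used for the complexity analysis of [1] has this form for smooth inputs. So does its nudged version with a squared loss.

### 2.2 Residual-free boundary conditions

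Fix a two-dimensional subspace $\mathcal B\subset\mathbb R^4$. We require $(s_j(0),\dot s_j(0),s_j(T),\dot s_j(T))\in\mathcal B$ for every coordinate $j$. Nonzero boundary values reduce to this case by subtracting the solution of the linear problem.

For (1), the boundary residual of [1, Theorem 1] is $[u^\top\dot v-\dot u^\top v]_0^T$. Here $u$ and $v$ are the derivatives of the trajectory with respect to a parameter and to the nudging strength. We call $\mathcal B$ *residual-free* if this expression vanishes for all $u,v$ that satisfy the boundary condition.

This is the classical condition for $-d^2/dt^2$ to be self-adjoint. That operator then has eigenvalues $\nu_1\le\nu_2\le\cdots$ tending to infinity. We assume *nonresonance*: for some $\gamma\in(0,1]$, we have $|\nu_i-k_j|\ge\gamma$ for all $i,j$. The *index*

$$\iota:=\#\{(i,j):\nu_i<k_j\}$$

counts the negative eigenvalues of $\mathcal L:=-d^2/dt^2-S$. These are the unstable directions of the quadratic part of the action.

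### 2.3 The computational problem

The Euler–Lagrange equation reads $s=\mathcal L^{-1}\nabla V(s,\cdot)$. Since $\mathcal L^{-1}$ is compact and the force is bounded, Schauder's theorem guarantees a solution.

A *solver* knows $S,\mathcal B,T$ and $M$. It may evaluate $V$ and its derivatives at adaptively chosen points $(s,t)$, and each such query counts as one *force evaluation*. Randomness, memory and all other computation are free. For every $M$-admissible $V$, with probability at least $1/2$, it must return a trajectory that satisfies the boundary condition and

$$\|\mathcal Ls-\nabla V(s,\cdot)\|_{L^2}\le 1/M.\tag{2}$$

Any such trajectory is accepted. A method that makes $K$ sweeps over $N$ time steps uses $KN$ force evaluations.

The letters $c,C$ denote positive constants that depend only on $\mathcal B,T,\bar k$. In Section 4 and Appendices B and C they are absolute.

## 3 The cost of a stationary trajectory

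### 3.1 At most one unstable direction

Gradient descent on the action can fail as soon as $\iota\ge1$. Even for $V=0$, it diverges from every starting point with an unstable component. One unstable direction can nevertheless be handled.

**Theorem 1 (Polynomial cost for index at most one).** *If $\iota\le1$, there is a deterministic solver that makes $K\le CM^{14}\gamma^{-8}$ sweeps over $N\le CM^3\gamma^{-1}$ time steps.*

The solver runs preconditioned gradient descent and bisects between starting points that escape in opposite directions. This is a known way to compute mountain passes [13]. Appendix A supplies the dimension-free bound.

### 3.2 Two or more unstable directions

**Theorem 2 (Exponential cost for index at least two).** *Let $\mathcal B$ be residual-free, and let $S$ be any nonresonant stiffness matrix with $\iota\ge2$. If $d\ge C$ and $M\ge C\gamma^{-6}$, then every solver needs at least*

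$$2^{\,c\min\{d,\;M^{1/6}\}}$$

*force evaluations in the worst case.*

*Sketch of the proof.* A bounded force changes the linear dynamics near the origin without creating new solutions. We use it to make the response to a kick at a time $t_0$ negative in two modes and positive in many others. A short input pulse then forces $s(t_0)$ to be nearly stationary for the hard function of Theorem 3. The full proof is in Appendix D.

**Tightness.** For $M$ between $d^6$ and a fixed power of $d$, the exponent is optimal up to a factor $\log d$. Indeed, all exact solutions stay in a ball of radius $CM/\gamma$. Tabulating the force there at resolution $c/M^2$ takes $(CM/\gamma)^{3(d+1)}$ evaluations. An exact solution for any admissible potential consistent with the table then satisfies (2).

### 3.3 Instantiations

Let $S$ be positive definite, with frequencies $\omega_j=\sqrt{k_j}$. For the CBPVP we have $\nu_i=(i\pi/T)^2$, so $\iota$ is the number of *conjugate points* $i\pi/\omega_j$ in $(0,T)$. Counted with multiplicity, the first two are

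$$T_1=\pi/\omega_1,\qquad T_2=\min\{2\pi/\omega_1,\ \pi/\omega_2\}.$$

For free endpoints, which give the unconstrained action of [1], and for periodic conditions, we have $\nu_1=0$ and hence $\iota\ge d$.

**Corollary 1 (The second conjugate point).** *For nonresonant horizons, the CBPVP has the polynomial cost of Theorem 1 when $T<T_2$ and obeys the exponential lower bound of Theorem 2 when $T>T_2$. With free or periodic endpoints, the lower bound applies at every nonresonant horizon.*

| Boundary condition | Index | Worst-case cost of one trajectory |
|---|---|---|
| CBPVP, $T<T_1$ | $0$ | polynomial, by descent |
| CBPVP, $T_1<T<T_2$ | $1$ | polynomial, by descent and bisection |
| CBPVP, $T>T_2$ | $\ge2$ | $2^{\Omega(d)}$ |
| Free or periodic endpoints | $\ge d$ | $2^{\Omega(d)}$ |
| PFVP (parameter-dependent) [1] | not relevant | one sweep |

*Table 1: Cost in force evaluations, with $M$ a sufficiently large polynomial in $d$ and $1/\gamma$.*

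**Interpretation.** Pourcel et al. observe a trade-off between simple learning rules and easily computed trajectories on two examples. Theorem 2 proves it for the whole class of Section 2.2, and shows that the advantage of the PFVP can be exponential.

## 4 Two unstable directions are enough

### 4.1 A hard saddle function

**Theorem 3 (Hard saddles of index two).** *For every $n\ge C$ there are a dimension $D\le Cn$ and a family of smooth functions $f:\mathbb R^2\times\mathbb R^{D-2}\to\mathbb R$ such that:*

1. *$\|\nabla^2f\|\le C$ everywhere, and $f(y,v)=\frac12(|v|^2-|y|^2)$ outside the ball of radius $4$.*
2. *Any randomized algorithm that finds a point with $|\nabla f|\le cn^{-3}$, with probability at least $1/2$ for every $f$ in the family, needs $2^{cn}$ queries. This holds even if a query returns all derivatives of $f$ at a point.*

**Comparison with previous work.** Theorem 3 applies to $\min_v\max_y f$ over the box $[-5,5]^D$. Outside the ball of radius $4$ the descent–ascent field points toward the origin, so the constraints create no new stationary points.

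Exponential query lower bounds are classical for fixed points [18]. For min-max problems, hardness was proved with coupled constraints in [8] and with product constraints in [9, 10]. To our knowledge, the constructions that work at inverse-polynomial accuracy let the dimensions of both players grow. The PPAD-completeness result of [11] has one variable per player, but allows an exponentially large ratio of smoothness to accuracy. In Theorem 3 this ratio is polynomial and the maximizer has two variables. By Lemma 1 in Appendix A, two is the minimum.

### 4.2 Making a circle disappear

The construction starts from a combinatorial problem. A *complex* is a finite family of nonempty sets, called simplices, that is closed under taking nonempty subsets. A *removal* from a complex $\mathcal K$ specifies simplices $\sigma\in\mathcal K$ of two possible kinds:

- A *paired* simplex has a partner vertex $u(\sigma)$ such that $\sigma\cup\{u(\sigma)\}$ is the only simplex strictly containing $\sigma$. Both simplices are deleted.
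- A *defect* is a maximal simplex, which is deleted alone.

No simplex may be deleted twice in one removal. Deleting a pair is an elementary collapse in the sense of Whitehead [14], so only defects can change the homotopy type.

A *zigzag* is a sequence of complexes in which each step is a removal or the reverse of one. A *look-up* names a step and a set of vertices. It reports whether the set is a simplex before and after the step, whether it is paired and with which partner, and whether it is a defect.

**Proposition 1 (Hidden defects).** *For every $n\ge C$ there is a family of zigzags from the boundary of the triangle $\{0,1,2\}$ to the vertex $0$ in which finding a defect with probability $1/2$ needs $2^{cn}$ look-ups. The zigzags share a set of at most $2^{Cn}$ vertices, a length of at most $Cn$, and the direction of each step. Every simplex has at most five vertices.*

*Sketch of the proof.* A Sperner coloring retracts a disc onto its boundary everywhere except at its trichromatic triangles, which are hard to find. This lets us create a circle and a sphere together from a point, with defects only at those triangles. We create $2^n$ such pairs next to the original circle. We then cancel circles against spheres according to a hidden matching. One circle is left over, and its location is hard to find. See Appendix B.

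The cancellation is a finite form of the Eilenberg–Mazur swindle [15], with the hidden leftover element familiar from PPAD [16]. Nesting one hard search problem inside another also appears, in a different construction, in [9].

### 4.3 From zigzags to saddles

**Proposition 2 (Smooth realization).** *Each zigzag of Proposition 1 determines a smooth function $f$ on $\mathbb R^D$, with a common $D\le Cn$, that satisfies item 1 of Theorem 3. Near any given point $z$, the function is determined by at most $C$ look-ups. If $|\nabla f(z)|\le cn^{-3}$, one of these look-ups returns a defect.*

*Sketch of the proof.* On large spheres, the standard saddle is negative near a circle. On small spheres, a linear function is negative near a point. We play the zigzag along the radius to pass from one to the other. Collapses deform the negative region without creating stationary points. See Appendix C.

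*Proof of Theorem 3.* Simulate the algorithm by look-ups, and make one further query at its output. By Proposition 2 this finds a defect, so Proposition 1 applies. ∎

## 5 Discussions and Future Works

**Summary.** (a) For fixed endpoints, a better solver extends the tractable horizon from the first conjugate point to the second. No solver extends it further. (b) Two unstable directions suffice for exponential hardness at inverse-polynomial accuracy, and one does not.

**Limitations and future directions.** First, the lower bound is a worst-case statement about solvers that learn the nonlinearity by evaluating it. It does not decide the cost for a typical tanh network with known weights. Second, the constants are large and the polynomial exponents are not optimized. Third, we do not treat nonlinear boundary conditions or conditions that couple different coordinates. Finally, the bound concerns finding a trajectory from scratch. Following a known nondegenerate solution under a small change of parameters can be much cheaper.

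# Appendix

## A Proof of Theorem 1: descent and bisection

**Lemma 1.** *Let $f(y,v)=\frac12(\|v\|^2-y^2)+W(y,v)$, where $v$ lies in a Hilbert space and $y$ is a real variable or is absent. Suppose that $\nabla W$ is bounded by $B\ge1$ and is $B$-Lipschitz. For $\varepsilon\le1$, a point with $\|\nabla f\|\le\varepsilon$ can be found with $O(B^6/\varepsilon^4)$ gradient evaluations.*

*Proof.* Run gradient descent with step $1/(1+B)$ from $(y_0,0)$, and stop if the gradient is ever at most $\varepsilon$. The update map is 2-Lipschitz. It preserves each of the conditions $\|v\|\le B$, $y\ge2B$ and $y\le-2B$.

On $\{|y|\le2B,\ \|v\|\le B\}$, the function $f$ varies by at most $7B^2$. Each step lowers $f$ by at least $\varepsilon^2/(4B)$. After $m=\lceil28B^3/\varepsilon^2\rceil+1$ steps, a run that has not stopped therefore has $|y|\ge2B$. If $y$ is absent, we are done.

Otherwise, label $y_0$ by the sign of $y$ after $m$ steps. The points $\pm2B$ have opposite labels. If $m+1$ bisections produced no stop, we would have oppositely labeled starting points at distance $2^{-m}\cdot2B$. Their $m$-th iterates would be within $2B$ of each other, a contradiction. ∎

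*Proof of Theorem 1.* Divide $[0,T]$ into $N$ equal cells with left endpoints $t_i$, and let $\bar s_i$ be the mean of $s$ on cell $i$. The functional $\Phi(s)=\frac TN\sum_iV(\bar s_i,t_i)$ has an $L^2$ gradient $F(s)$ that equals $\nabla V(\bar s_i,t_i)$ on cell $i$. Evaluating $F$ takes one sweep. It is $M$-Lipschitz and bounded by $M\sqrt T$.

Let $J=\operatorname{sign}\mathcal L$. Apply Lemma 1 to

$$f(u)=\tfrac12\langle u,Ju\rangle-\Phi(|\mathcal L|^{-1/2}u),\qquad B=CM/\gamma,\qquad \varepsilon=\sqrt\gamma/(2M^2).$$

For the point $u$ found, put $s=|\mathcal L|^{-1/2}u$ and return $s^+=\mathcal L^{-1}F(s)$.

This trajectory satisfies the boundary condition, and $\|s^+-s\|_{L^2}\le\varepsilon/\sqrt\gamma$. The $L^2$ norms of $s^+$ and $\ddot s^+$, and hence of $\dot s^+$, are at most $CM/\gamma$. Poincaré's inequality on each cell gives

$$\|\mathcal Ls^+-\nabla V(s^+,\cdot)\|\le\|F(s)-F(s^+)\|+\|F(s^+)-\nabla V(s^+,\cdot)\|\le\frac1{2M}+\frac{CM^2}{\gamma N}.$$

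Taking $N=\lceil2CM^3/\gamma\rceil$ proves (2). ∎

## B Proof of Proposition 1: hidden defects

A *Sperner coloring* of a triangulated triangle gives its corners three different colors, and uses on each side only the colors of that side's endpoints. We use one published lower bound.

**Theorem (Friedl, Ivanyos, Santha and Verhoeven [12]).** *On the regular triangular grid with $m$ segments per side, a bounded-error randomized algorithm needs $\Omega(\sqrt m)$ color queries to find a trichromatic triangle of a Sperner coloring.*

**Step 1: a colored disc.** Let $\mathcal Z_0$ be the disc with seven triangles

$$\{0',1',2'\},\qquad \{i',j',k\},\qquad\{i',j,k\},\qquad\text{where }\{i,j,k\}=\{0,1,2\}.$$

Its boundary is the circle $\mathcal C=\partial\{0,1,2\}$. We call $\{0',1',2'\}$ the inner triangle and view it as right isosceles. Vertices in this closed triangle are *inner*.

Obtain $\mathcal Z_{l+1}$ from $\mathcal Z_l$ by bisecting the hypotenuse of every triangle within the inner triangle, and splitting all triangles that contain a bisected edge. The triangles within the inner triangle are congruent in each round, so no triangle contains two edges bisected in that round. Stop after $L=2n+8$ rounds, and let $\mathcal Z^\circ$ be the resulting triangulation of the inner triangle.

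Take a Sperner coloring of the regular grid of side $2^n$ on the inner triangle, with corner $i'$ colored $i+1\bmod3$. Give each vertex $v$ of $\mathcal Z^\circ$ the color $F(v)$ of a grid vertex whose piecewise linear hat function is largest at $v$, with a fixed rule for ties. This is again a Sperner coloring.

The chosen hat function is at least $1/3$ at $v$, and varies by at most $1/8$ across a triangle of $\mathcal Z^\circ$. So the grid vertices chosen for one such triangle lie in a common grid triangle. Finding a trichromatic triangle of $\mathcal Z^\circ$ therefore needs $\Omega(2^{n/2})$ queries.

Set $F(i)=i$ on $\mathcal C$. The conditions on the sides ensure that no triangle of $\mathcal Z_L$ outside $\mathcal Z^\circ$ is trichromatic.

**Step 2: a complex that contains $\mathcal Z_0$ and reduces to $\mathcal C$.** Let $\mathcal X_L$ consist of the trichromatic triangles of $\mathcal Z^\circ$ and all nonempty sets

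$$\alpha\cup\beta,\qquad \alpha\in\mathcal Z^\circ\cup\{\emptyset\},\quad\beta\subset\{0,1,2\},\quad F(\alpha)\cup\beta\ne\{0,1,2\}.$$

This is a complex containing $\mathcal Z_L$. We reduce it to $\mathcal C$ in a constant number of removals.

First delete the trichromatic triangles, which are maximal, as defects. Then, for $\alpha\neq\emptyset$ and $u=\min F(\alpha)\notin\beta$, pair $\alpha\cup\beta$ with the vertex $u$. Process these pairs by decreasing $|\alpha|$, and for equal $|\alpha|$ by decreasing $|\beta|$. When a pair is reached, every other simplex containing $\alpha\cup\beta$ has already been deleted.

Next define $\mathcal X_l$ for $l=L-1,\dots,0$. For each edge $e$ bisected in $\mathcal Z_l$, with midpoint $v_e$, add to $\mathcal X_{l+1}$ the simplices

$$\tau\quad\text{and}\quad\tau\cup\{v_e\},\qquad e\subset\tau\in\mathcal Z_l.$$

Their faces that do not contain $e$ lie in $\mathcal Z_{l+1}$. By downward induction, $\mathcal X_l$ is a complex, contains $\mathcal Z_l$, and contains no edge bisected before round $l$. In particular, the simplices just listed are the only ones in $\mathcal X_l$ that contain $e$. Pairing $\tau$ with $v_e$, first for triangles $\tau$ and then for $\tau=e$, reduces $\mathcal X_l$ to $\mathcal X_{l+1}$ in two removals.

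Thus $\mathcal X:=\mathcal X_0$ contains $\mathcal Z_0$ and reduces to $\mathcal C$ in $O(n)$ removals. Every deleted simplex contains an inner vertex, and every defect is a trichromatic triangle.

**Step 3: creating a circle and a sphere.** Take new vertices $p,q,q'$. Write $p*\mathcal A$ for the cone with apex $p$ over a complex $\mathcal A$, and let $\mathcal S$ be the sphere $\partial\{0,p,q,q'\}$. We construct a zigzag

$$\{0\}\ \leadsto\ p*\mathcal C\ \leadsto\ \mathcal X\cup(p*\mathcal C)\ \leadsto\ \mathcal X\cup\mathcal S\ \leadsto\ \mathcal C\cup\mathcal S.\tag{3}$$

The first arrow reverses the collapse of a disc to a vertex. The second and fourth are Step 2, run backward and forward. Those removals remain valid because $p*\mathcal C$ and $\mathcal S$ have no inner vertices.

For the third arrow, add the triangles $\Delta_1=\{0,1,q\}$ and $\Delta_2=\{0,q,q'\}$ by reversed collapses. Recall that a triangulated disc collapses onto any arc of its boundary. If two discs $Y,Y'$ meet in exactly one boundary edge, then $\partial Y\cup Y'$ therefore collapses both to $\partial Y$ and to $\partial(Y\cup Y')$.

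Apply this in both orders to $(\mathcal Z_0,\Delta_1)$ and then to $(\Delta_1,\Delta_2)$. We obtain a constant-length zigzag from $\mathcal C$ to $\partial\Delta_2$, with no defects, inside $\mathcal Z_0\cup\Delta_1\cup\Delta_2$. Adjoining $p$ to each simplex that it adds or deletes gives a zigzag

$$\mathcal X\cup\Delta_1\cup\Delta_2\cup(p*\mathcal C)\ \leadsto\ \mathcal X\cup\Delta_1\cup\Delta_2\cup(p*\partial\Delta_2).$$

Deleting the pair $\{1,q\}\subset\Delta_1$ leaves $\mathcal X\cup\mathcal S$.

The zigzag (3) has length $O(n)$ and never deletes the vertex $0$. Its simplices have at most five vertices.

**Step 4: exchanging partners.** Let $m=2^n$, and let $\pi:\{1,\dots,m\}\to\{0,\dots,m\}$ be an injection that misses the value $j$. Take circles $\mathcal C_0,\dots,\mathcal C_m$ and spheres $\mathcal S_1,\dots,\mathcal S_m$ that meet only at the vertex $0$. Start from $\mathcal C_0$ and proceed in three phases.

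1. Run $m$ copies of (3) in parallel. Copy $i$ creates $\mathcal C_i\cup\mathcal S_i$.
2. Run $m$ copies of (3) backward in parallel. Copy $i$ erases $\mathcal C_{\pi(i)}\cup\mathcal S_i$.
3. Only $\mathcal C_j$ remains. Delete its edge opposite to $0$ as a defect, and collapse the other two edges.

All copies use the same coloring, but have their own inner vertices. Within a phase they share only the vertex $0$, so the parallel removals are valid. There are $2^{O(n)}$ vertices in total. Allowing empty removals makes the length and the directions independent of $F$ and $\pi$.

**Step 5: hardness.** A look-up can be answered with $O(1)$ queries to $F$, $\pi$ and $\pi^{-1}$, where the query $\pi^{-1}(j)$ reports failure. Every defect reveals either a trichromatic triangle or $j$.

Suppose that $Q\le m/8$ such queries find a defect with probability $1/2$, and choose $\pi$ uniformly. Until it is hit, $j$ is uniform among the values that have not been revealed. The probability of identifying it is thus at most $(Q+1)/(m+1-Q)\le1/4$.

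Hence, for every coloring, the procedure finds a trichromatic triangle with probability at least $1/4$. Four independent repetitions raise this above $2/3$. Step 1 gives $Q=\Omega(2^{n/2})$. ∎

## C Proof of Proposition 2: smooth realization

**Coordinates.** Choose a unit vector $c_v\in\mathbb R^D$ for each vertex, with $|\langle c_v,c_{v'}\rangle|\le10^{-5}$ for $v\ne v'$. Random vectors achieve this with $D=O(n)$. By adding four coordinates, we may take $c_0,c_1,c_2$ and one further unit vector $e$ to be orthogonal to each other and to all the rest. Write

$$\xi=\langle e,z\rangle,\qquad a_v=\langle c_v,z\rangle,\qquad a_\tau=\min_{v\in\tau}a_v.$$

Let $y$ be the orthogonal projection of $z$ onto the plane $\{\sum_{v=0}^2b_vc_v:\sum b_v=0\}$. Fix $\kappa=10^{-6}$ and $\delta=10^{-9}$, and call $\{z:\big||z|-1\big|\le\delta\}$ the *shell*.

**Step 1: a family of functions for each removal.** For a complex $\mathcal K$, define

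$$g_{\mathcal K}(z)=\max\Big\{\frac{|z|}{100}-\xi,\ \ 2\xi-\max_va_v,\ \ \max_{\emptyset\ne\tau\notin\mathcal K}a_\tau-\xi\Big\}.\tag{4}$$

At a point of the shell where $g_{\mathcal K}\le3\kappa$, the three terms give

$$\xi\ge0.0099,\qquad\max_va_v\ge1.99\,\xi,\qquad a_\tau\le1.01\,\xi\quad(\tau\notin\mathcal K).\tag{5}$$

For a removal from $\mathcal K$ to $\mathcal K'$ and $\ell\in[0,200]$, define

$$g_\ell=\max\{g_{\mathcal K},\ \max_\sigma q_\sigma\},\qquad q_\sigma=a_\sigma-\xi+\min\Big\{0,\ \tfrac16(3\xi-a_{u(\sigma)})_+-\ell\xi\Big\}.$$

Here $\sigma$ ranges over the paired simplices and defects of the removal, with $a_{u(\sigma)}:=0$ for a defect. Extend the family to be constant in $\ell$ on each side of $[0,200]$.

Each $g_\ell$ is positively homogeneous of degree one and 203-Lipschitz in $z$. On the shell it is 2-Lipschitz in $\ell$. We have $g_0=g_{\mathcal K'}$. Wherever (5) holds on the shell we also have $g_{200}=g_{\mathcal K}$, because there $|z|\le102\,\xi$ and so $q_\sigma<-\xi$ at $\ell=200$.

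**Lemma 2 (A common descent direction).** *Let $|z|=1$ and $|g_\ell(z)|\le2\kappa$. Suppose that no defect of the removal has $a_\sigma>1.4\,\xi$ at $z$. Then there is a vector $w$ with $|w|\le34$ such that $\partial_wg_{\ell'}\le-1/3$ almost everywhere on the ball $B(z,\delta)$, for all $|\ell'-\ell|\le\delta$.*

*Proof.* On the ball, $|g_{\ell'}|\le3\kappa$, so (5) holds. Each ratio $a_v/\xi$ varies there by less than $0.001$.

We take $w=e+\sum_vb_vc_v$, with $b_v\ge0$ and $\sum b_v\le33$. Along $w$, the coordinate $\xi$ has rate $1$, and $a_v$ has rate within $0.001$ of $b_v$. The first term of (4) has rate at most $-0.66$. It remains to check the other terms wherever they attain the maximum. The following cases are decided at $z$.

*Case A: $\max_va_v>2.1\,\xi$.* Take $w=e$. The second term of (4) is below $-3\kappa$, so it is never the maximum. The third has rate $-1$, and each $q_\sigma$ has rate at most $-1/2$.

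*Case B: every $\sigma$ of the removal has $a_\sigma\le1.4\,\xi$.* By (5), the set $H=\{v:a_v>1.5\,\xi\}$ is a simplex of $\mathcal K$, so $|H|\le5$. Take $w=e+3\sum_{v\in H}c_v$.

On the ball, $\max_va_v$ is attained in $H$, so the second term has rate at most $-0.99$. For $\tau\notin\mathcal K$ and for $\tau=\sigma$, the minimum $a_\tau$ is attained outside $H$. The third term therefore has rate at most $-0.99$, and each $q_\sigma$ has rate at most $-0.49$.

*Case C: $\max_va_v\le2.1\,\xi$, and $a_\sigma>1.4\,\xi$ for some $\sigma$ of the removal.* By assumption $\sigma$ is paired. Put $u=u(\sigma)$ and $\rho=\sigma\cup\{u\}$, and take

$$w=e+3\sum_{v\in\sigma}c_v+21\,c_u.$$

For $v\notin\rho$, the set $\sigma\cup\{v\}$ is not in $\mathcal K$. By (5), $a_v\le1.01\,\xi$ on the ball. Hence $\max_va_v$ is attained in $\rho$, and the second term has rate at most $-0.99$.

Every $\tau\notin\mathcal K$ has a vertex outside $\rho$. It follows that the third term equals $\max_{v\notin\rho}a_v-\xi$, which has rate at most $-0.99$.

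Every other $\sigma'$ of the removal also has a vertex outside $\rho$, since otherwise $\rho$ would be deleted twice. So $q_{\sigma'}$ never exceeds the third term.

Finally, $q_\sigma\le3\kappa<a_\sigma-\xi$ and $a_u<3\xi$ on the ball. Therefore $q_\sigma=a_\sigma-\xi+(3\xi-a_u)/6-\ell'\xi$, with $\ell'$ clipped to $[0,200]$. Its rate is at most $3-1+(3-21)/6+0.01=-0.99$. ∎

**Step 2: smoothing.** Write $\tilde g$ for the result of averaging $g$ in $z$ over a ball of radius $\delta/2$, and then convolving with smooth probability kernels of radius $\delta/2$ in $z$ and in $\ell$.

On the unit sphere, $|\tilde g-g|\le\kappa$. The first derivatives of $\tilde g$ are $O(1)$. Its second derivatives are $O(D)$, because the averaging ball has surface-to-volume ratio $2D/\delta$. By Euler's identity for homogeneous functions, the radial derivative of $\tilde g$ is within $\kappa$ of $\tilde g$.

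Let $\nabla_{\!\circ}$ denote the gradient along the unit sphere. Lemma 2 and the bound on the radial derivative show that $h=\tilde g_\ell$ satisfies

$$|h|\le\kappa\quad\Longrightarrow\quad|\nabla_{\!\circ}h|\ge1/400,\tag{6}$$

except at points where some defect has $a_\sigma>1/200$.

Fix a smooth, odd, nondecreasing function $\psi$ with $\psi(a)=a/\kappa$ for $|a|\le\kappa/2$ and $\psi(a)=1$ for $a\ge\kappa$. We use the following observation twice. Suppose that $g\le g'$ are 203-Lipschitz and coincide wherever $g\le3\kappa$ on the shell. Then $\psi(\tilde g)=\psi(\tilde g')$ on the unit sphere, since at each point either both values are $1$ or $g=g'$ on the whole smoothing ball.

Consequently, as $\ell$ runs from $-1$ to $201$, the function $\psi(\tilde g_\ell)$ runs from $\psi(\tilde g_{\mathcal K'})$ to $\psi(\tilde g_{\mathcal K})$.

**Step 3: the two ends.** For the first and last complexes, let $g'_{\mathcal K}$ be (4) with $\max_va_v$ restricted to the vertices of $\mathcal K$. By (5) and the observation, $\psi(\tilde g'_{\mathcal K})=\psi(\tilde g_{\mathcal K})$.

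*The point.* For $\mathcal K=\{0\}$, put $h^{\rm in}=-\xi$. Along $e+3c_0$, both $g'_{\mathcal K}$ and $h^{\rm in}$ have rate at most $-0.9$ everywhere. Every convex combination of $\tilde g'_{\mathcal K}$ and $h^{\rm in}$ therefore satisfies (6).

*The circle.* For $\mathcal K=\partial\{0,1,2\}$, put $h^{\rm out}=|z|-2|y|^2/|z|$. Suppose that a convex combination of $\tilde g'_{\mathcal K}$ and $h^{\rm out}$ is at most $\kappa$ at a unit vector $z$. Then one of the two functions is at most $\kappa$ there. In the first case, (5) shows that $a_0,a_1,a_2$ spread over at least $0.98\,\xi$. In the second, $|y|\ge0.7$. Either way,

$$|y|\ge0.69|\xi|\qquad\text{and}\qquad|y|\ge0.006.$$

Take the fixed vector $w=e+10y/|y|$. A unit vector of $\mathbb R^3$ with zero sum has largest entry at least $1/\sqrt6$ and smallest entry at most $-1/\sqrt6$. On $B(z,\delta)$, the maximum of $a_0,a_1,a_2$ thus has rate at least $4$, and their minimum has rate at most $-4$. All other $a_v$ have rate zero. Hence $g'_{\mathcal K}$ has rate at most $-0.8$. Also,

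$$\partial_wh^{\rm out}(z)=(\xi+10|y|)(1+2|y|^2)-40|y|\le3|\xi|-10|y|\le-0.03.$$

Since $|w|\le11$, these convex combinations satisfy (6) as well.

**Step 4: playing the zigzag along the radius.** Write $z=r\hat z$ with $|\hat z|=1$. Divide $r\in[2,3]$ into $O(n)$ equal intervals. On successive intervals, let $h_r$ run through the following families:

- the convex combinations for the point, starting from $h^{\rm in}$;
- the families $\tilde g_\ell$ for the steps of the zigzag, ordered from the point to the circle;
- the convex combinations for the circle, ending at $h^{\rm out}$.

Use smooth parametrizations that are constant near the ends of each interval. By Steps 2 and 3, $\psi(h_r(\hat z))$ is smooth across the junctions. Its second derivatives are $O(n^2)$, and $|\partial_rh_r|=O(n)$ on each interval.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\lambda=\kappa/(2n^2)$, $\chi_1=\chi(r-1)$ and $\chi_3=\chi(r-3)$. With every $h$ evaluated at $\hat z$, define

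$$f(z)=\begin{cases}\lambda r\,\big[(1-\chi_1)h^{\rm in}+\chi_1\psi(h^{\rm in})\big],&r\le2,\\[2pt] \lambda r\,\psi(h_r),&2\le r\le3,\\[2pt] (1-\chi_3)\lambda r\,\psi(h^{\rm out})+\chi_3\,r^2h^{\rm out}/2,&r\ge3.\end{cases}$$

This function is linear for $r\le1$ and equals $\frac12|z|^2-|y|^2$ for $r\ge4$. It is smooth, with $\|\nabla^2f\|\le C$. This proves item 1 of Theorem 3.

**Step 5: the gradient is small only near defects.** Consider first $r\le2$ or $r\ge3$, and let $h$ denote $h^{\rm in}$ or $h^{\rm out}$ respectively. Since $|h|\le|\psi(h)|\le2|h|/\kappa$, each interpolation moves outward toward a function of the same sign and larger magnitude. Hence $|\partial_rf|\ge\lambda|h|$. If $|h|\le\kappa/2$, then $|\nabla_{\!\circ}h|\ge1/2$, and the tangential part of $\nabla f$ has norm at least $\lambda/2$. So $|\nabla f|\ge\lambda\kappa/2$ on these regions.

For $2\le r\le3$, the tangential and radial parts of $\nabla f$ are

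$$\lambda\psi'(h_r)\nabla_{\!\circ}h_r\qquad\text{and}\qquad\lambda\big[\psi(h_r)+r\psi'(h_r)\,\partial_rh_r\big].$$

Fix a sufficiently small constant $c'>0$. If $\psi'(h_r)<c'/n$, then $|\psi(h_r)|\ge1/2$, and the radial part has magnitude at least $\lambda/4$. Otherwise $|h_r|<\kappa$, and (6) bounds the tangential part below by $\lambda c'/(400n)$. Therefore $|\nabla f(z)|>cn^{-3}$, unless a defect of the current step has $a_\sigma(\hat z)>1/200$.

**Step 6: locality.** Let $H=\{v:a_v(\hat z)>1/200\}$. Then

$$\frac{|H|}{200}\le\Big|\sum_{v\in H}c_v\Big|\le\sqrt{|H|+10^{-5}|H|^2},$$

so $|H|\le10^5$. On $B(\hat z,2\delta)$, a term $a_\tau-\xi$ or $q_\tau$ with $\tau\not\subset H$ is dominated by the first term of (4). Near $z$, the function $f$ is therefore determined by looking up the subsets of $H$ at the one or two relevant steps. Any defect arising in Step 5 is one of these subsets. ∎

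## D Proof of Theorem 2: embedding the saddle in an action

Take $n=\lfloor c'\min\{d,M^{1/6}\}\rfloor$, with $c'$ sufficiently small. The dimension $D$ of Theorem 3 is then at most $d$. We work in an eigenbasis of $S$, which preserves the boundary condition. Our potential involves only the first $D$ modes, so we ignore the others. Put $J=\operatorname{diag}(-1,-1,1,\dots,1)$.

Call the components of $\mathbb R\setminus\{\nu_i\}$ *gaps*. Fix one reference point in each of the finitely many gaps that meet $[-\bar k,\bar k]$. Let $k_j^*$ be the reference point of the gap containing $k_j$.

**Lemma 3 (Deforming the linear part).** *Suppose $\iota\ge2$. There is a path of smooth symmetric matrix functions $S_\mu(t)$, $\mu\in[0,1]$, with $S_0=\operatorname{diag}(k_j^*)$, along which $-d^2/dt^2-S_\mu$ remains invertible. At $\mu=1$, its Green's function satisfies $G(t_0,t_0)=J$ for some $t_0\in(0,T)$. The path is block diagonal, with blocks of size at most two drawn from a finite list of paths that depends only on $\mathcal B,T,\bar k$.*

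*Proof.* First add a small smooth function $b(t)$ to every diagonal entry, chosen so that the eigenvalues of $-d^2/dt^2-b$ below $\bar k+1$ are simple. This is possible because multiplicities are at most two. A double eigenvalue with orthonormal eigenfunctions $\varphi,\varphi'$ splits at first order whenever $\int b\varphi\varphi'\ne0$.

From now on, $\nu_i$, the normalized eigenfunctions $\varphi_i$, and the gaps refer to $-d^2/dt^2-b$. Each diagonal entry has the form $b+k$, and we may slide $k$ freely within its gap.

We next arrange that the first two entries lie in bounded gaps. If they do not already, then the first lies in $(\nu_\iota,\nu_{\iota+1})$ and the second lies below $\nu_1$. In that case, slide them to the start of the arc

$$b(t)I+\begin{pmatrix}\nu_\iota+\eta\cos\alpha&\eta\sin\alpha\;\varphi_\iota\varphi_1\\ \eta\sin\alpha\;\varphi_\iota\varphi_1&\nu_1-\eta\cos\alpha\end{pmatrix},\qquad\alpha\in[0,\pi].$$

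At $\eta=0$, the kernel of the corresponding operator is spanned by $(\varphi_\iota,0)$ and $(0,\varphi_1)$. The compression of the perturbation to this kernel has determinant $-\eta^2(\cos^2\alpha+m^2\sin^2\alpha)$, where $m=\int\varphi_\iota^2\varphi_1^2>0$. For a small fixed $\eta>0$, the operator is therefore invertible along the whole arc. At its end, the two entries lie in the bounded gaps $(\nu_{\iota-1},\nu_\iota)$ and $(\nu_1,\nu_2)$.

Finally, choose $t_0$ outside the countable set of zeros of the $\varphi_i$. By Mercer's theorem, the scalar Green's function for the entry $b+k$ satisfies

$$G_k(t_0,t_0)=\sum_i\frac{\varphi_i(t_0)^2}{\nu_i-k}.$$

This takes every real value on each bounded gap, and every positive value on $(-\infty,\nu_1)$. Slide the first two entries to the value $-1$ and all others to $+1$. ∎

By compactness, the Green's functions along the path are bounded and Lipschitz uniformly in $\mu$ and $D$. The inverse operators have $L^2$ norms at most a constant $C_0$.

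**Step 1: the potential.** Let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Sample the path of Lemma 3 as $S^{(0)}=S_0,\dots,S^{(q)}=S_1$. For radii $R_0,\dots,R_q$ to be chosen below, define

$$W_0(s)=\sum_{j\le D}(k_j^*-k_j)\int_0^{s_j}a\,\zeta(|a|/R_0)\,da,$$

$$W_l(s,t)=\tfrac12\,\zeta(|s|/R_l)\;s^\top\big(S^{(l)}-S^{(l-1)}\big)s\qquad(1\le l\le q).$$

A sufficiently fine sampling, with $q\le C$, ensures that for any choice of the radii,

$$|\nabla W_l|\le\frac{\min\{|s|,\,2R_l\}}{2C_0}\qquad(1\le l\le q).\tag{7}$$

For $f$ in the family of Theorem 3, let $U(z)=\frac12z^\top Jz-f(z)$. It vanishes outside the ball of radius $4$, so its gradient and Hessian are bounded by $C$. Let $x_t\ge0$ be a smooth pulse of integral one, supported in $[t_0,t_0+w]$, with $x_t\le C/w$ and $|\dot x_t|\le C/w^2$. Set

$$V(s,t)=W_0(s)+\sum_{l=1}^qW_l(s,t)+x_t\,U(s).$$

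One force evaluation can be simulated by one query to $f$.

**Step 2: accepted trajectories do not reach the cutoffs.** Let $s$ satisfy (2), with error $E=\mathcal Ls-\nabla V(s,\cdot)$. For $0\le l\le q$, put

$$F_l=\sum_{l'>l}\nabla W_{l'}(s,\cdot)+x\,\nabla U(s)+E,\qquad\text{so that}\quad\|F_l\|_{L^1}\le C\Big(1+\sum_{l'>l}R_{l'}\Big).$$

Choose $R_q,R_{q-1},\dots,R_1$ in turn, each a sufficiently large constant multiple of the corresponding bound. These radii are constants. Then take $R_0=C'\gamma^{-3}$ with $C'$ sufficiently large.

We treat $W_0$ by the classical nonresonance estimate [17]. Coordinate $j$ solves $-\ddot s_j-\tilde k_j(t)s_j=F_{0,j}$, where $\tilde k_j(t)$ lies between $k_j$ and $k_j^*$. Let this interval have midpoint $m$ and half-length $a\le C$. It is at distance at least $c\gamma$ from the spectrum of $-d^2/dt^2$. The inverse of $-d^2/dt^2-m$ thus has norm at most $1/(a+c\gamma)$, and Mercer's expansion bounds its kernel by $C/\gamma$. Hence

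$$\|s_j\|_{L^2}\le\frac a{a+c\gamma}\|s_j\|_{L^2}+\frac C\gamma.$$

This gives $\|s_j\|_{L^2}\le C\gamma^{-2}$ and then $\|s_j\|_\infty\le C\gamma^{-3}<R_0$. The cutoff in $W_0$ is therefore inactive, and $-\ddot s-S^{(0)}s=F_0$.

Now suppose inductively that $-\ddot s-S^{(l-1)}s=F_{l-1}=\nabla W_l(s,\cdot)+F_l$. By (7),

$$\|s\|_{L^2}\le\tfrac12\|s\|_{L^2}+C\|F_l\|_{L^1}.$$

The bound on the Green's function then gives $\|s\|_\infty\le C\|F_l\|_{L^1}<R_l$. So the next cutoff is inactive too, and $-\ddot s-S^{(l)}s=F_l$. After $q$ steps we obtain

$$s(t)=\int_0^TG(t,t')\,\big[x_{t'}\nabla U(s(t'))+E(t')\big]\,dt'.\tag{8}$$

**Step 3: reading off a stationary point.** Put $z=s(t_0)$. Since $G$ is Lipschitz, (8) gives $|s(t)-z|\le Cw$ during the pulse. Evaluating (8) at $t_0$ and using $G(t_0,t_0)=J$ yields

$$|\nabla f(z)|=|Jz-\nabla U(z)|=|z-J\nabla U(z)|\le C(w+1/M).$$

Choose $w$ to be a small constant multiple of $n^{-3}$. For small $c'$ we have $1/M\le w$, so $z$ meets the accuracy required in Theorem 3.

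It remains to check admissibility. The quantities $|\nabla V|$, $\|\nabla^2V\|$ and $|\partial_t\nabla V|$ are at most $C(\gamma^{-3}\sqrt D+w^{-2})$. This is at most $M$, because $M\ge C\gamma^{-6}$, $D\le CM^{1/6}$ and $w^{-2}\le C(c')^6M$.

A solver therefore finds an approximate stationary point of every $f$ in the family, with probability at least $1/2$. By Theorem 3, it needs $2^{cn}$ force evaluations. ∎
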